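# How Many Input Parameter Values Must Be Simulated to Decide Which Data to Collect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian ranking and selection with $L$ input data sources, the rate-optimal sampling ratios depend on the set of input parameters at which the best solution is beaten. This set can be explored only by simulation. We determine the fraction of the optimal convergence rate that can be guaranteed after the solutions have been compared at $N$ parameter values. Without structure, the fraction is exactly $1/L$ for every $N$, even if all mean functions are convex. For $\log L\ll\log N\ll L$, it is asymptotic to $(\log N)/L$ when the comparisons are monotone, and to $\sqrt{8\log N/(L\log(L/\log N))}$ when the best solution is optimal on a convex set. The upper bounds cover all adaptive randomized procedures, and two explicit algorithms attain them, constants included. In the convex case, varying one parameter at a time is order-optimal among all designs of polynomial size. In contrast, exponentially many uniformly scattered points improve on the guarantee of equal allocation by at most a constant factor.

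**Key words:** ranking and selection; input uncertainty; input data collection; oracle complexity

## 1. Introduction

A simulation study that compares several designs of a system rests on input distributions fitted to data. When the data come from $L$ independent sources and more can be bought, the analyst must divide a budget among the sources. Song and Kim (2025) give a criterion for this decision in Bayesian ranking and selection (R&S). Call a parameter value *adversarial* if the truly best solution is beaten there, and *favorable* otherwise. They show that the posterior probability of the adversarial set decays exponentially in the budget. The exponent is the smallest weighted Kullback–Leibler (KL) divergence from the true parameter to that set, and the optimal sampling ratios maximize it.

The adversarial set, however, is known only through the simulator. For continuous parameters, Song and Kim replace it with those members of a finite set that a metamodel classifies as adversarial. They note that a dense grid is infeasible in ten dimensions and use space-filling points or posterior samples instead. Their theory for the continuous case establishes consistency, but does not say how much of the optimal exponent survives.

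We ask how much *can* survive. If the solutions may be compared at only $N$ parameter values, what fraction of the optimal exponent can be guaranteed, and where should the values be placed? The answer depends on the structure of the problem. For $\log L\ll\log N\ll L$ it is as follows.

| Structure | Best guaranteed fraction | Attained by |
|---|---|---|
| None, or each mean function convex | $1/L$ | Equal allocation |
| Monotone comparisons | $(1+o(1))\dfrac{\log N}{L}$ | Random perturbations of all parameters |
| Convex favorable set | $(1+o(1))\sqrt{\dfrac{8\log N}{L\log(L/\log N)}}$ | Perturbations of a few parameters at a time |

**Related Literature.** The trade-off between input data and simulation is also studied by Wu and Zhou (2017), Ungredda et al. (2022), and Wang and Zhou (2025). The max-min program of Song and Kim has the form introduced by Chernoff (1959). Juneja and Krishnasamy (2019) analyze this program when the set of alternatives is an explicitly given half-space, convex set, or union of half-spaces. Degenne et al. (2019) solve it iteratively with an oracle that returns the nearest alternative. A simulator supplies neither an explicit description nor such an oracle. For black-box means in the two structured classes above, we know of no earlier guarantee better than the $1/L$ of equal allocation.

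The closest results in technique concern oracle complexity. Brieden et al. (2001) show that polynomially many queries determine the Euclidean radii of a convex body in $\mathbb R^L$ only up to a factor of order $\sqrt{L/\log L}$. Goemans et al. (2009) and Svitkina and Fleischer (2011) obtain square-root thresholds for submodular problems. We borrow from this literature the method of planting a random feature that a fixed query is unlikely to see. Our first algorithm builds on constraint sampling (de Farias and Van Roy 2004, Calafiore and Campi 2005). Constraint sampling controls the probability of the violated constraints, whereas an exponent is set by the worst one.

**Our contribution.** We find the minimax trade-off between simulated parameter values and convergence rate, with its leading constant, for both structured classes. The two classes call for opposite designs. Perturbing all parameters at once is optimal for monotone comparisons, but can be nearly useless when the favorable set is convex. In the convex case one should perturb few parameters, solve the resulting max-min program, and take *square roots* of its solution. A special case is one-at-a-time sensitivity analysis, which is often criticized for exploring too little of the parameter space (Saltelli and Annoni 2010). For the present purpose it is order-optimal among designs of polynomial size.

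**Paper Organization.** Section 2 formulates the problem and Section 3 states the main theorem. Sections 4 and 5 treat monotone and convex problems, and Section 6 concludes. All proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $k\ge2$ solutions and $L$ sources. Source $\ell$ has a scalar parameter $\theta^\ell\in\Theta^\ell$ with true value $\theta_0^\ell$, and one observation from it costs $c_\ell$. Solution $i$ has mean $\eta_i(\theta)$ at $\theta\in\Theta=\prod_\ell\Theta^\ell$. Let
$$i_0=\arg\min_i\eta_i(\theta_0),\qquad g_i=\eta_{i_0}-\eta_i,\qquad D_\ell(\theta^\ell)=\mathsf D^{\rm KL}(\theta_0^\ell\,\|\,\theta^\ell)/c_\ell .$$

**Assumption 1.** Each $\Theta^\ell$ is a compact interval with $\theta_0^\ell$ in its interior. Each $D_\ell$ is finite, continuous, and strictly increasing as $\theta^\ell$ moves away from $\theta^\ell_0$ in either direction. Each $\eta_i$ is continuous, and $i_0$ is unique.

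The condition on $D_\ell$ holds for regular one-parameter exponential families. Let $b>0$ be the smallest value that any $D_\ell$ takes at an endpoint of $\Theta^\ell$. We work in the coordinates
$$z_\ell=\operatorname{sign}(\theta^\ell-\theta_0^\ell)\sqrt{D_\ell(\theta^\ell)/b}.$$
They map $\Theta$ homeomorphically onto a box $Z\supseteq[-1,1]^L$ and send $\theta_0$ to $0$. For normal inputs with unknown means, the map is affine.

The adversarial set is $\mathcal A=\{z\in Z:g_i(z)>0\text{ for some }i\}$. We write $|x|=\sum_\ell|x_\ell|$ and $x(S)=\sum_{\ell\in S}x_\ell$, and use $\|x\|$ for the Euclidean norm. Define
$$R(\beta)=\inf_{z\in\mathcal A}\sum_{\ell=1}^L\beta_\ell z_\ell^2,\qquad V=\max_{\beta\ge0,\ |\beta|=1}R(\beta), \tag{1}$$
and let $\beta^*$ be a maximizer. Since $R$ is homogeneous, any $m\ge0$ with $R(m)\ge1$ shows that $1/V\le|m|$.

Suppose source $\ell$ receives a limiting fraction $\beta_\ell>0$ of a budget $T$. Under their regularity conditions, Song and Kim (2025, Theorem 1) prove that the posterior probability of $\mathcal A$ is $\exp\{-T(bR(\beta)+o(1))\}$ almost surely. Thus (1) is their Program (2), with rates measured in units of $b$. Our proofs use only definition (1).

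**Assumption 2.** $L\ge16$ and $2^{-L}\le V\le L^{-2}$.

The lower bound on $V$ only fixes the range of a search over scales. The upper bound says that the contest among the solutions is close relative to the prior ranges of the parameters. Remark 1 explains its role. From now on, a *problem* is a $k$-tuple of mean functions satisfying both assumptions.

**Definition 1.** An *$N$-point procedure* knows $\theta_0$, $i_0$, and the functions $D_\ell$. It chooses at most $N$ points of $Z$, adaptively and possibly at random, and observes all $k$ means exactly at each. It then returns a probability vector $\hat\beta$. Its *efficiency* on a problem is $\mathrm E[R(\hat\beta)]/V$. For a class $\mathcal C$ of problems,
$$\rho_{\mathcal C}(N)=\sup_{N\text{-point procedures}}\ \inf_{\text{problems in }\mathcal C}\ \mathrm E[R(\hat\beta)]/V .$$

Exact observation separates the cost of exploring the parameter space from the cost of replication. It also makes upper bounds on $\rho_{\mathcal C}$ stronger. A procedure that knows $\theta_0$ and the exact means can generate its own input data and its own normal outputs with known variances. The upper bounds therefore apply to every method that simulates such outputs at $N$ distinct parameter values, whatever metamodel it fits.

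We consider three classes.

- **All** problems.
- **Monotone** problems: for each $i\ne i_0$ there is a sign vector $\sigma^i\in\{\pm1\}^L$, known to the procedure, such that $g_i$ is nondecreasing in each $\sigma^i_\ell z_\ell$.
- **Convex** problems: the favorable set $Z\setminus\mathcal A$ is convex. This holds, for example, if every $g_i$ is convex in $z$.

## 3. Minimax Efficiency

Below, $u\ll v$ means $u/v\to0$, and $u\sim v$ means $u/v\to1$. Logarithms are natural.

**Theorem 1.** *Fix $k\ge2$. The following hold for all input families and costs satisfying Assumption 1.*

*(a) For every finite $N$, $\rho_{\rm all}(N)=1/L$. This remains true if every $\eta_i$ is required to be smooth and convex in $\theta$.*

*(b) If $L\to\infty$ and $\log L\ll\log N\ll L$, then*
$$\rho_{\rm mon}(N)\sim\frac{\log N}{L},\qquad \rho_{\rm cvx}(N)\sim\sqrt{\frac{8\log N}{L\log(L/\log N)}}.$$

*(c) If $L\to\infty$ and $L^3\le N\le L^d$ for a fixed $d$, then $\rho_{\rm mon}(N)$ has order $(\log L)/L$ and $\rho_{\rm cvx}(N)$ has order $L^{-1/2}$.*

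Song and Kim mention convexity of the mean functions as a structure that could make their program tractable. Part (a) shows that it does not help a procedure that sees finitely many values. The useful structure lies in the *differences* of the means.

Part (b) shows that the curse of dimensionality persists in both structured classes. To guarantee any fixed fraction of the optimal rate, $N$ must be exponential in $L$. Since a budget $T$ buys at most $T$ unit-cost simulations, the budget must be exponential as well.

Parts (b) and (c) follow from the nonasymptotic bounds of the next two sections.

## 4. Optimal Design for Monotone Comparisons

For $x\in\mathbb R_+^L$, let $z^i(x)$ be the vector $(\sigma^i_\ell\sqrt{x_\ell})_\ell$, clipped coordinatewise to $Z$. Define
$$U=\{x\in\mathbb R_+^L: g_i(z^i(x))>0\text{ for some }i\neq i_0\}.$$
Membership in $U$ is decided by $k-1$ evaluations.

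**Algorithm 1** (parameters $0<\epsilon\le1/8$ and $0<\tau\le\epsilon^2L/2$)

1. Draw $n=\lceil Le^\tau/\epsilon^2\rceil$ independent vectors $X^1,\dots,X^n$, each with $L$ independent standard exponential coordinates.
2. Let $\mathcal G=\{(1-\epsilon)^h:h=0,\dots,\lceil2L/\epsilon\rceil\}$. Test $\mu X^j$ for all $j\le n$ and $\mu\in\mathcal G$. Let $\mathcal D$ be the set of tested points that lie in $U$.
3. Let $\tilde\beta$ maximize $\min_{y\in\mathcal D}\beta^\top y$ over probability vectors. If $\mathcal D$ is empty, choose any probability vector.
4. Return $\hat\beta=\epsilon\tilde\beta+(1-\epsilon)\mathbf 1/L$.

Step 3 is the linear program of Song and Kim on a sampled adversarial set. Points of $U$ with a large coordinate sum are handled by the equal allocation in Step 4. A point with a small sum is likely to be dominated by some sample. By memorylessness, that sample is the point plus independent noise, so the linear program protects against the point without having seen it.

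**Theorem 2.** *(a) Algorithm 1 makes at most $6kL^2e^\tau/\epsilon^3$ evaluations. Its efficiency is at least $(1-6\epsilon)\tau/L$ on every monotone problem.*

*(b) For every integer $1\le s\le L$, with $h_s=\sum_{j=1}^s1/j$,*
$$\rho_{\rm mon}(N)\le\Big(1+\frac1{h_s}\Big)\frac sL+N\,\frac{s!}{s^s}.$$

Algorithm 1 chooses all its points in advance, so adaptivity gains nothing to first order in this class.

## 5. Optimal Design for Convex Favorable Sets

To motivate the algorithm, suppose the favorable set is $\{z\in Z:a^\top z\le1\}$ with all $|a_\ell|>1$. By the Cauchy–Schwarz inequality, the optimal ratios are the Neyman allocation $\beta_\ell\propto|a_\ell|$. If (1) is solved using only the adversarial points on the coordinate axes, the answer is instead $\beta_\ell\propto a_\ell^2$. Its efficiency is $|a|^2/(L\|a\|^2)$, which is close to $1/L$ when one coefficient dominates. Taking square roots repairs the error exactly. A version of the same repair is minimax optimal over all convex problems.

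Let $K$ be the intersection of the favorable set with the Euclidean unit ball. For a set $S$ of sources, let $\mathbb R^S$ be the space of vectors supported on $S$, and put
$$H_S=K\cap(-K)\cap\mathbb R^S,\qquad \mathcal E_S(m)=\Big\{z\in\mathbb R^S:\sum_\ell m_\ell z_\ell^2\le1\Big\}.$$

**Algorithm 2** (parameters $0<\epsilon\le1/8$ and an integer $1\le t\le L$)

1. Split the sources into $M=\lceil\epsilon^2\sqrt{L/t}\,\rceil$ blocks whose sizes differ by at most one. Let $\mathcal S$ be the family of $t$-element sets that lie within a block.
2. For each $S\in\mathcal S$, use evaluations in $\mathbb R^S$ to find a symmetric convex body $P_S$ with $P_S\subseteq H_S\subseteq(1+\epsilon)P_S$. Lemma EC.3 gives the method.
3. Let $\tilde m$ minimize $|m|$ over $m>0$, subject to $\mathcal E_S(m)\subseteq(1+\epsilon)P_S$ for all $S\in\mathcal S$. Put $\tilde\beta=\tilde m/|\tilde m|$.
4. Return
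$$\hat\beta_\ell=\epsilon\tilde\beta_\ell+(1-\epsilon)\frac{\tilde\beta_\ell^{1/2}}{\sum_j\tilde\beta_j^{1/2}}.$$

Step 3 is Program (1) with $\mathcal A$ replaced by the union of the sets $\mathbb R^S\setminus(1+\epsilon)P_S$. Step 1 is the classical Turán construction. It reduces the number of sets from roughly $(L/t)^t$ to roughly $(L/t)^{t/2}$, which is what yields the sharp constant.

**Theorem 3.** *(a) Algorithm 2 makes at most $L^{3/2}(10/\epsilon)^{4t}(L/t)^{t/2}$ evaluations. On every convex problem,*
$$\frac{V}{R(\hat\beta)}\le(1+LV)\left[\Big(\frac12+4\epsilon\Big)\sqrt{\frac Lt}+\frac2{\epsilon^3}\right].$$

*(b) For every real $t$ and integer $s$ with $1\le t\le s\le e^{-9}L$,*
$$\rho_{\rm cvx}(N)\le\frac ts+\frac sL+N(L+1)\Big(\frac sL\Big)^t.$$

Under Assumption 2, $1+LV\le1+1/L$. To compare the two parts, take $s\approx\sqrt{Lt}$ in (b). Both then associate efficiency $2\sqrt{t/L}$ with about $(L/t)^{t/2}$ evaluations.

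### 5.1. One-at-a-Time Designs versus Scattered Designs

Let $r_\ell$ be the largest $r\le1$ such that both $re_\ell$ and $-re_\ell$ are favorable, where $e_\ell$ is the $\ell$th unit vector. It measures how far parameter $\ell$ can move alone before the decision changes.

**Proposition 1.** *On every convex problem, the ratios $\hat\beta_\ell\propto1/r_\ell$ have efficiency at least $1/((1+LV)\sqrt L)$. At least half of this bound is achieved with $O(L\log L)$ evaluations.*

By Theorem 1(c), no design of polynomial size improves the order of this guarantee. Designs that always move many parameters together fall far short of it.

**Proposition 2.** *Let $1/L\le\phi\le1$. Suppose that, whatever answers it receives, a procedure has probability at least $1-\xi$ of evaluating only points with $\max_\ell z_\ell^2\le\phi\|z\|^2$. Then its efficiency on some convex problem is at most $\phi+1/L+\xi$. In particular, the worst-case efficiency is at most*

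- *$7/L+Ne^{-L/18}$ if the $N$ points are drawn uniformly from $[-1,1]^L$;*
- *$(4\log(NL^2)+3)/L+Ne^{-L/16}$ if they are drawn from centered isotropic normal distributions, discarding any point outside $Z$.*

These two designs are idealized versions of the space-filling and posterior-sampling designs of Song and Kim. The bounds hold however the evaluations are processed afterward.

**Remark 1.** The proofs of Theorem 3(a) and Proposition 1 do not use $V\le L^{-2}$. That condition only makes the factor $1+LV$ negligible. Some such condition is necessary. If $Z=[-1,1]^L$ and $V=1/4$ is allowed, no procedure guarantees more than $O(\log(NL)/L)$ when the favorable set is convex.

**Remark 2.** Attaining a good rate is easier than certifying it. For every $N$-point procedure, there are two convex problems that give identical answers with probability at least $0.9$, yet whose optimal rates differ by a factor of at least $L/(2\log(10N))$. This is essentially the phenomenon found by Brieden et al. (2001). In the regimes of Theorem 1, the loss from *using* $\hat\beta$ is only about the square root of that factor.

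**Remark 3.** Suppose the favorable set is convex in $\theta$ rather than in $z$, and each $D_\ell$ lies between $w_\ell(\theta^\ell-\theta_0^\ell)^2$ and $\kappa w_\ell(\theta^\ell-\theta_0^\ell)^2$. Replacing $D_\ell$ by the first quadratic changes every efficiency by a factor of at most $\kappa$. With Assumption 2 imposed on the quadratic version, the convex results therefore hold up to this factor.

## 6. Conclusion

We have determined how much of the optimal posterior convergence rate can be secured by simulating a limited number of input parameter values. Monotone comparisons favor random perturbations of all parameters. Convex favorable sets favor sparse perturbations followed by a square-root correction. In neither class can a design of subexponential size guarantee a constant fraction of the rate.

The results have limits. They concern the exponent, and the regions hidden in our hard problems may carry little posterior mass at moderate budgets. The algorithms assume scalar parameters, a known $\theta_0$, and exact comparisons, and we count evaluations rather than replications or arithmetic. The replications needed under noise remain to be determined, as do the exact constants when $N$ is polynomial or exponential in $L$.

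---

# Electronic Companion

## EC.1. A Lemma Used in All Upper Bounds

A continuous function $g$ on $Z$ with $g(0)<0$ generates the means $\eta_1=0$, $\eta_2=-g$, and $\eta_i=1$ for $i>2$. Then $i_0=1$ and $\mathcal A=\{g>0\}$. The resulting problem is monotone or convex whenever $g$ is. Write $R_g$ and $V_g$ for the quantities in (1).

The following argument is standard; compare Svitkina and Fleischer (2011, Lemma 2.1).

**Lemma EC.1.** *Let $g^\circ$ be a fixed function, and let $g$ be a random function that always generates a problem in $\mathcal C$. Suppose $\mathrm P(g(z)\ne g^\circ(z))\le q$ for every $z$, and $\mathrm E[R_g(\beta)/V_g]\le v$ for every probability vector $\beta$. Then $\rho_{\mathcal C}(N)\le v+Nq$.*

*Proof.* Extend the procedure arbitrarily to all possible answers, and fix its random seed. Run it on $g^\circ$, obtaining at most $N$ points and an output $\beta^\circ$. With probability at least $1-Nq$, $g$ agrees with $g^\circ$ at all these points, and then the run on $g$ also returns $\beta^\circ$. Otherwise the efficiency is at most one. The average efficiency over $g$ and the seed is therefore at most $v+Nq$. ∎

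## EC.2. Proof of Theorem 2

### Part (a)

The number of evaluations is at most $(k-1)\,n\,\#\mathcal G$, where $n\le2Le^\tau/\epsilon^2$ and $\#\mathcal G\le3L/\epsilon$. This gives the stated count.

**Step 1.** *The set $U$ is upward closed, and $R(\beta)=\inf_{x\in U}\beta^\top x$.*

The first claim follows from monotonicity. If $x\in U$, some $z^i(x)$ is adversarial and satisfies $z^i_\ell(x)^2\le x_\ell$ for all $\ell$. Conversely, suppose $g_i(z)>0$ and put $x_\ell=z_\ell^2$. Then $\sigma^i_\ell z^i_\ell(x)\ge\sigma^i_\ell z_\ell$ for all $\ell$, so $x\in U$. This proves the formula.

Comparing $\tilde\beta$ with $\beta^*$ in the linear program now gives
$$\tilde\beta^\top y\ge V\quad\text{for all }y\in\mathcal D. \tag{EC.1}$$

**Step 2.** *With probability at least $1-\epsilon$, the sample meets every sufficiently likely set in a fixed finite family.*

By Assumption 2, we can fix $\mu\in\mathcal G$ with $(1-4\epsilon)V\le\mu\le(1-3\epsilon)V$. Let $\mathcal B$ be the set of $\gamma\ge0$ with $|\gamma|\le1+\epsilon$ whose coordinates are multiples of $\epsilon/L$. The bound $\binom uL\le(eu/L)^L$ gives
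$$\#\mathcal B\le(e(2+1/\epsilon))^L\le(4/\epsilon)^L.$$
For $\gamma\in\mathcal B$, put
$$W_\gamma=\{X:\mu X\in U,\ \mu\gamma^\top X<V\}.$$
Call the sample *good* if it meets every $W_\gamma$ whose probability under the exponential sampling law is at least $\epsilon e^{-\tau}$. Since $\log(4/\epsilon)\le1/(2\epsilon)$, the sample fails to be good with probability at most
$$(4/\epsilon)^Le^{-L/\epsilon}\le e^{-L/(2\epsilon)}\le\epsilon .$$

**Step 3.** *On a good sample, every $x\in U$ with $|x|\le\tau\mu$ satisfies $\tilde\beta^\top x\ge\epsilon V/2$.*

Round each coordinate of $\tilde\beta$ up to a multiple of $\epsilon/L$, obtaining $\gamma\in\mathcal B$. By (EC.1) the sample misses $W_\gamma$, so $\mathrm P(W_\gamma)<\epsilon e^{-\tau}$.

Suppose $x$ violates the claim. Then $\gamma^\top x<\epsilon V/2+\epsilon\tau\mu/L\le\epsilon V$. For a fresh exponential vector $X$, the event $\{\mu X\ge x\}$ has probability $e^{-|x|/\mu}\ge e^{-\tau}$. On this event $\mu X\in U$. Conditionally on it, $\mu X$ has the law of $x+\mu X'$, where $X'$ is again a standard exponential vector. Markov's inequality gives
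$$\mathrm P\big(\mu\gamma^\top X'\ge(1-\epsilon)V\big)\le\frac{(1+\epsilon)(1-3\epsilon)}{1-\epsilon}\le1-\epsilon .$$
Hence $\mathrm P(W_\gamma)\ge\epsilon e^{-\tau}$, a contradiction.

**Step 4.** *Conclusion.*

Let the sample be good and let $x\in U$. If $|x|\le\tau\mu$, then $\hat\beta^\top x\ge\epsilon^2V/2\ge V\tau/L$. Otherwise $\hat\beta^\top x\ge(1-\epsilon)\tau\mu/L\ge(1-5\epsilon)V\tau/L$. The efficiency is therefore at least $(1-\epsilon)(1-5\epsilon)\tau/L\ge(1-6\epsilon)\tau/L$. ∎

### Part (b)

Put $w_j=\sum_{i=j}^s1/i$ for $1\le j\le s$, so that $w_1=h_s$ and $\sum_jw_j=s$. For $z\in Z$, write $x_\ell=\max(z_\ell,0)^2$ and $\bar x=|x|/L$. Let $r=L^{-2}$, and let $\pi$ be a uniformly random injection of $\{1,\dots,s\}$ into $\{1,\dots,L\}$. Define the nondecreasing functions
$$g^\circ(z)=\bar x-r,\qquad g(z)=\max\Big\{\bar x,\ \min_{j\le s}\frac{x_{\pi(j)}}{w_j}\Big\}-r .$$

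**Step 1.** *Rates.*

The point with $x=r\mathbf 1$ lies in the closure of $\mathcal A$, so $V_g\le r$. The vector $m=(\mathbf 1/L+e_{\pi(1)}/h_s)/r$ has $R_g(m)\ge1$, so $V_g\ge r/(1+1/h_s)$. In particular, Assumption 2 holds.

The point with $x_{\pi(j)}=rw_j$ for all $j$, and zeros elsewhere, also lies in the closure of $\mathcal A$. Thus $R_g(\beta)\le r\sum_jw_j\beta_{\pi(j)}$, and
$$\mathrm E[R_g(\beta)/V_g]\le(1+1/h_s)\,s/L .$$

**Step 2.** *A fixed point distinguishes $g$ from $g^\circ$ with probability at most $s!/s^s$.*

We may assume $\bar x>0$. Let $A_j=\{\ell:x_\ell>w_j\bar x\}$ and $n_j=\#A_j$, so that $A_1\subseteq\dots\subseteq A_s$. The two functions differ at $z$ exactly when $\pi(j)\in A_j$ for all $j$. This has probability
$$\prod_{j=1}^s\frac{\max(n_j-j+1,0)}{L-j+1}\le\prod_{j=1}^s\frac{n_j}L .$$
If $j_0$ is the first index with $\ell\in A_{j_0}$, then $\sum_j j^{-1}1\{\ell\in A_j\}=w_{j_0}<x_\ell/\bar x$. Summing over $\ell$ gives $\sum_jn_j/(jL)\le1$. By the inequality of arithmetic and geometric means, $\prod_jn_j/(jL)\le s^{-s}$, which proves the claim.

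Lemma EC.1 completes the proof. ∎

## EC.3. Proofs of Statements in Section 5

### EC.3.1. Two geometric lemmas

Let $K^\circ=\{a:a^\top z\le1\text{ for all }z\in K\}$. Define
$$m^*=\beta^*/V+\mathbf 1,\qquad C=|m^*|=(1+LV)/V .$$

**Lemma EC.2.** *The following hold on every convex problem.*

*(i) The ellipsoid $\{z:\sum_\ell m^*_\ell z_\ell^2\le1\}$ lies in $K$. In particular, $K$ contains the ball of radius $2^{-L}$ about $0$.*

*(ii) Every $a\in K^\circ$ satisfies $\sum_\ell a_\ell^2/m_\ell^*\le1$.*

*(iii) For every $\beta>0$, $\ 1/R(\beta)\le\sup_{a\in K^\circ}\sum_\ell a_\ell^2/\beta_\ell$.*

*Proof.* An interior point of the ellipsoid has $\|z\|<1$ and $\sum_\ell\beta^*_\ell z_\ell^2<V$, so it is favorable. Since $K$ is closed and $m^*_\ell\le2^L+1$, (i) follows.

The maximum of $a^\top z$ over the ellipsoid is $(\sum_\ell a_\ell^2/m^*_\ell)^{1/2}$, which gives (ii).

An adversarial $z$ lies outside the closed convex set $K$, so $a^\top z>1$ for some $a\in K^\circ$. By Cauchy–Schwarz, $1<(\sum_\ell\beta_\ell z_\ell^2)(\sum_\ell a_\ell^2/\beta_\ell)$, which gives (iii). ∎

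**Lemma EC.3.** *For a $t$-element set $S$, a symmetric convex body $P$ with $P\subseteq H_S\subseteq(1+\epsilon)P$ can be found with at most $L(40/\epsilon)^{2t}$ evaluations.*

*Proof.* Membership in $H_S$ takes at most two evaluations. Put $\delta=\epsilon/5$, and start with $P$ equal to the ball of radius $2^{-L}$ in $\mathbb R^S$. Write $\|\cdot\|_P$ for the norm with unit ball $P$.

In each round, test all points of a $\delta$-net of $2P$ in this norm. By the usual volume argument, the net can be chosen with at most $(1+4/\delta)^t\le(5/\delta)^t$ points. If some net point $y\in H_S$ has $\|y\|_P\ge1+\delta$, replace $P$ by the convex hull of $P$ and $\pm y$. Otherwise stop. Throughout, $P\subseteq H_S$.

The new body contains $(1-\delta/3)y+(\delta/3)P$. This set is disjoint from $P$, because $(1-\delta/3)(1+\delta)-\delta/3>1$. Each replacement therefore multiplies the volume by at least $1+(\delta/3)^t\ge2^{(\delta/3)^t}$. The total growth is at most $2^{tL}$, so there are at most $tL(3/\delta)^t$ replacements. The number of evaluations is at most $4tL(375/\epsilon^2)^t\le L(40/\epsilon)^{2t}$.

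Suppose that $H_S\not\subseteq(1+\epsilon)P$ at termination. Then some $w\in H_S$ has $\|w\|_P=1+5\delta$. A net point $y$ within distance $\delta$ of $(1-\delta)w$ lies in $(1-\delta)H_S+\delta P\subseteq H_S$. It also satisfies $\|y\|_P\ge(1-\delta)(1+5\delta)-\delta\ge1+\delta$. This contradicts the stopping rule. ∎

### EC.3.2. Proof of Theorem 3(a)

Either $M=1$ or $M\le2\epsilon^2\sqrt{L/t}$, so in both cases $M\le\sqrt{L/t}$. Each block therefore has at least $t$ elements, and it has at most $2L/M\le2\sqrt{Lt}/\epsilon^2$. Hence
$$\#\mathcal S\le\sqrt L\,\big(2e\sqrt{L/t}/\epsilon^2\big)^t .$$
Lemma EC.3 and $3200e<10^4$ give the stated number of evaluations.

Write $Q=|\tilde m|$.

**Step 1.** *The minimizer $\tilde m$ exists and satisfies*
$$Q\le C,\qquad\sum_\ell\tilde m_\ell^2/m_\ell^*\le Q. \tag{EC.2}$$

By Lemma EC.2(i) and symmetry, $\mathcal E_S(m^*)\subseteq H_S$, so $m^*$ is feasible. The feasible set is closed, and all coordinates of its members are at least $(1+\epsilon)^{-2}$. Thus $\tilde m$ exists and $Q\le C$.

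The constraint for $S$ says that $\sum_{\ell\in S}a_\ell^2/m_\ell\le1$ for every $a$ in the polar of $(1+\epsilon)P_S$ within $\mathbb R^S$. It is linear in the reciprocals $1/m_\ell$. Hence
$$m_\ell(\lambda)=\big((1-\lambda)/\tilde m_\ell+\lambda/m_\ell^*\big)^{-1}$$
is feasible for $0\le\lambda\le1$. The derivative of $|m(\lambda)|$ at $\lambda=0$ is $Q-\sum_\ell\tilde m_\ell^2/m^*_\ell$, and it must be nonnegative.

For the remaining steps, fix $a\in K^\circ$.

**Step 2.** *There is a set $I$ of coordinates with*
$$\sum_{\ell\in I}\frac{a_\ell^2}{\tilde m_\ell}\le2M,\qquad |a_\ell|\le(1+\epsilon)\sqrt{\tilde m_\ell/t}\quad\text{for }\ell\notin I. \tag{EC.3}$$

For $S\in\mathcal S$ we have $\mathcal E_S(\tilde m)\subseteq(1+\epsilon)K$, so $\sum_{\ell\in S}a_\ell^2/\tilde m_\ell\le(1+\epsilon)^2\le2$. Let $I$ consist of the $t$ coordinates with the largest values of $a_\ell^2/\tilde m_\ell$ in each block. Every other value in a block is at most the average of these $t$ values. Both claims follow.

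**Step 3.** *Let $F=\{\ell:|a_\ell|>\tilde m_\ell/(\epsilon\sqrt Q)\}$ and $u=Q^{-1/2}\sum_{\ell\in F}|a_\ell|$. Then*
$$\sum_{\ell\notin F}\frac{a_\ell^2}{\tilde m_\ell}\le\frac1{\epsilon^2},\qquad Qu\le\frac C{2(1-\epsilon)}. \tag{EC.4}$$

The first bound is immediate from the definition of $F$. For the second, we bound the mass of $m^*$ on $F$ and on its complement separately.

By Cauchy–Schwarz and Lemma EC.2(ii), $Qu^2\le m^*(F)$. By Cauchy–Schwarz and (EC.2), $\tilde m(F^c)^2\le Q\,m^*(F^c)$. The definition of $F$ gives $\tilde m(F)\le\epsilon Qu$, so
$$m^*(F^c)\ge\frac{(Q-\tilde m(F))^2}{Q}\ge Q-2\tilde m(F)\ge Q(1-2\epsilon u).$$
Adding the two bounds yields $C\ge Q(u^2+1-2\epsilon u)\ge2(1-\epsilon)Qu$.

**Step 4.** *Conclusion.*

Since $\sum_j\tilde\beta_j^{1/2}\le\sqrt L$, we have both $\hat\beta_\ell\ge\epsilon\tilde m_\ell/Q$ and $\hat\beta_\ell\ge(1-\epsilon)\sqrt{\tilde m_\ell/(QL)}$. Use the first bound on $I\cup F^c$ and the second on $F\setminus I$. By (EC.2)–(EC.4),
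$$\sum_\ell\frac{a_\ell^2}{\hat\beta_\ell}\le\frac Q\epsilon\Big(2M+\frac1{\epsilon^2}\Big)+\frac{1+\epsilon}{1-\epsilon}\sqrt{\frac Lt}\,Qu
\le C\left[\frac{2M}\epsilon+\frac1{\epsilon^3}+\frac{1+\epsilon}{2(1-\epsilon)^2}\sqrt{\frac Lt}\right].$$
For $\epsilon\le1/8$ we have $(1+\epsilon)/(2(1-\epsilon)^2)\le1/2+2\epsilon$ and $2M/\epsilon\le2\epsilon\sqrt{L/t}+\epsilon^{-3}$. Lemma EC.2(iii) and $VC=1+LV$ complete the proof. ∎

### EC.3.3. Proof of Theorem 3(b)

Let $a$ have independent random signs on a uniformly random $s$-element set $S$, and zeros elsewhere. With $r=L^{-1/2}$, define the convex functions
$$g^\circ(z)=\|z\|-r,\qquad g(z)=\max\{\|z\|,\ a^\top z/\sqrt t\}-r. \tag{EC.5}$$

**Step 1.** *Rates.*

An adversarial point has $\|z\|^2>r^2$ or, by Cauchy–Schwarz, $\sum_{\ell\in S}z_\ell^2>r^2t/s$. Thus $m=(\mathbf 1+(s/t)\mathbf 1_S)/r^2$ has $R_g(m)\ge1$. The points $r\mathbf 1/\sqrt L$ and $r\sqrt t\,a/s$ lie in the closure of $\mathcal A$. Consequently,
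$$\frac{r^2}{L+s^2/t}\le V_g\le\frac{r^2}L,\qquad R_g(\beta)\le\frac{r^2t}{s^2}\,\beta(S). \tag{EC.6}$$
In particular $1/(2L^3)\le V_g\le L^{-2}$, so Assumption 2 holds. Since $\mathrm E[\beta(S)]=s/L$, we obtain $\mathrm E[R_g(\beta)/V_g]\le t/s+s/L$.

**Step 2.** *If $p=e^{-\omega}$ with $\omega\ge9$, then $1+p(\cosh\lambda-1)\le e^{\lambda^2/(4\omega)}$ for all real $\lambda$.*

This is a symmetric analogue of the inequality of Kearns and Saul (1998). If $\lambda^2\ge4\omega$, use $|\lambda|-\omega\le\lambda^2/(4\omega)$ to get
$$p(\cosh\lambda-1)\le\tfrac12e^{|\lambda|-\omega}\le\tfrac12e^{\lambda^2/(4\omega)}\le e^{\lambda^2/(4\omega)}-1 .$$
If $\lambda^2<4\omega$, then
$$p(\cosh\lambda-1)\le\tfrac12\lambda^2e^{2\sqrt\omega-\omega}\le\lambda^2/(4\omega).$$
The last inequality holds because $2\omega e^{2\sqrt\omega-\omega}$ equals $18e^{-3}<1$ at $\omega=9$ and decreases afterward.

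**Step 3.** *A fixed point distinguishes $g$ from $g^\circ$ with probability at most $(L+1)(s/L)^t$.*

Put $p=s/L=e^{-\omega}$. Let $a'$ have independent coordinates, equal to $+1$ and $-1$ with probability $p/2$ each and to $0$ otherwise. Step 2 and the Chernoff bound give, for $z\neq0$,
$$\mathrm P(a'^\top z>\sqrt t\,\|z\|)\le\inf_{\lambda>0}e^{-\lambda\sqrt t+\lambda^2/(4\omega)}=p^t .$$
The law of $a$ is that of $a'$ conditioned on having $s$ nonzero coordinates. Since $s$ is the mode of the $\mathrm{Bin}(L,p)$ distribution, the conditioning event has probability at least $1/(L+1)$. This proves the claim.

Lemma EC.1 completes the proof. ∎

### EC.3.4. Proof of Proposition 1

Let $a\in K^\circ$. Since $\pm r_\ell e_\ell\in K$, we have $|a_\ell|r_\ell\le1$. Lemma EC.2(i) gives $1/r_\ell\le\sqrt{m_\ell^*}$, so $\sum_\ell1/r_\ell\le\sqrt{LC}$. Lemma EC.2(ii) and Cauchy–Schwarz give $|a|\le\sqrt C$. Hence
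$$\sum_\ell\frac{a_\ell^2}{\hat\beta_\ell}=\Big(\sum_\ell\frac1{r_\ell}\Big)\sum_\ell a_\ell^2r_\ell\le\sqrt{LC}\,|a|\le C\sqrt L .$$
The first claim follows from Lemma EC.2(iii).

Bisection among $2^0,2^{-1},\dots,2^{-L}$ finds a value in $[r_\ell/2,r_\ell]$ with $O(\log L)$ evaluations. Using these values reduces no coordinate of $\hat\beta$ by more than half, so it reduces $R(\hat\beta)$ by at most half. ∎

### EC.3.5. Proof of Proposition 2

Use (EC.5) with $s=1$ and $t=\phi$. The derivation of (EC.6) is unchanged. It shows that Assumption 2 holds and that $\mathrm E[R_g(\beta)/V_g]\le\phi+1/L$.

At every point with $\max_\ell z_\ell^2\le\phi\|z\|^2$ we have $g=g^\circ$, whatever $a$ is. The runs on $g$ and $g^\circ$ therefore coincide with probability at least $1-\xi$. The general bound follows as in Lemma EC.1.

For a uniform point of the cube, $\max_\ell z_\ell^2\le1$, and Hoeffding's inequality gives $\mathrm P(\|z\|^2<L/6)\le e^{-L/18}$. Take $\phi=6/L$.

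The condition on $z$ is scale invariant, so in the normal case we may take unit variances. Then $\mathrm P(\max_\ell z_\ell^2>2\log(NL^2))\le2/(NL)$ and $\mathrm P(\|z\|^2<L/2)\le e^{-L/16}$. Take $\phi=4\log(NL^2)/L$; the claim is trivial if this exceeds one. In both cases, a union bound over the $N$ points gives $\xi$. ∎

### EC.3.6. Proofs of Remarks 1 and 2

For Remark 1, let $a$ and $S$ be as in Section EC.3.3, and put
$$g^\circ=-1/4,\qquad g(z)=\max\{-1/4,\ a^\top z/s-1/2\}.$$
The point $a/2$ gives $R_g(\beta)\le\beta(S)/4$, and equal allocation on $S$ attains $V_g=1/4$. For $z\in[-1,1]^L$, Hoeffding's inequality gives $\mathrm P(a^\top z>s/4)\le e^{-s/32}$. The argument of Lemma EC.1 bounds the efficiency by $s/L+Ne^{-s/32}$. Take $s=\lceil32\log(NL)\rceil$; the claim is trivial if this exceeds $L$.

For Remark 2, use (EC.5) with $s=L$ and $t=2\log(10N)$. We may assume $t\le L$. The problem generated by $g^\circ$ has optimal rate $r^2/L$, whereas (EC.6) gives $V_g\le r^2t/L^2$. By Hoeffding's inequality, a fixed point distinguishes the two functions with probability at most $e^{-t/2}=1/(10N)$. The two runs thus coincide with probability at least $0.9$ on average over $a$, and hence for some $a$. ∎

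## EC.4. Proof of Theorem 1

### Part (a)

Since $\mathbf 1/L\ge\beta^*/L$, equal allocation has efficiency at least $1/L$.

For the converse, draw $J$ uniformly from $\{1,\dots,L\}$ and, independently, $u$ uniformly from $[1/(4L),1/(2L)]$. Let $\theta'$ be the parameter whose $z$-coordinates are $ue_J$. Fix a smooth function $\psi$ supported on the unit ball with $\psi(0)=1$, and put
$$g^\circ=-1,\qquad g(\theta)=-1+2\psi((\theta-\theta')/\delta).$$
Given $0<\zeta\le1/(8L)$, choose $\delta$ so small that $\|\theta-\theta'\|\le\delta$ always implies $|z_J-u|\le\zeta$. This is possible by uniform continuity.

Then $R_g(\beta)\le\beta_Ju^2$ and $(u-\zeta)^2\le V_g\le u^2$, so Assumption 2 holds. A fixed point distinguishes $g$ from $g^\circ$ with probability at most $8L\zeta$. Lemma EC.1 gives
$$\rho_{\rm all}(N)\le\frac1{L(1-4L\zeta)^2}+8NL\zeta .$$
Now let $\zeta\to0$.

For each $\delta$, adding one sufficiently large multiple of $\|\theta\|^2$ to every mean makes all the means convex. The multiple does not depend on $(J,u)$, so the argument is unchanged.

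### Part (b), monotone problems

Fix $\epsilon$ and apply Theorem 2(a) with $\tau=\log(N\epsilon^3/(6kL^2))$. Then $\tau\sim\log N$, and $0<\tau\le\epsilon^2L/2$ for large $L$. Letting $\epsilon\to0$ gives $\liminf L\rho_{\rm mon}(N)/\log N\ge1$.

Next apply Theorem 2(b) with $s=\lceil\log(NL^2)\rceil$. Then $s\sim\log N$ and $h_s\to\infty$. The bound $s!\le e\sqrt s\,(s/e)^s$ gives $Ns!/s^s\le e\sqrt s/L^2$. Hence $\limsup L\rho_{\rm mon}(N)/\log N\le1$.

### Part (b), convex problems

Put $\Lambda=\log(L/\log N)$ and $t^*=2(\log N)/\Lambda$. The hypotheses imply
$$\Lambda\to\infty,\qquad t^*\to\infty,\qquad t^*\ll\log N,\qquad \log(L/t^*)\sim\Lambda .$$
The assertion to be proved is $\rho_{\rm cvx}(N)\sim2\sqrt{t^*/L}$.

Fix $\epsilon$ and take $t=\lfloor(1-\epsilon)t^*\rfloor$ in Theorem 3(a). The logarithm of the number of evaluations is at most $(1-\epsilon+o(1))\log N$, so Algorithm 2 is eventually an $N$-point procedure. Therefore
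$$\liminf\frac{\rho_{\rm cvx}(N)}{\sqrt{t^*/L}}\ge\frac{\sqrt{1-\epsilon}}{1/2+4\epsilon}.$$

Take $t=(1+\epsilon)t^*$ and $s=\lceil\sqrt{Lt}\,\rceil$ in Theorem 3(b), whose conditions hold for large $L$. Since $t\log(L/s)=(1+\epsilon+o(1))\log N$, the last term of the bound is $N^{-\epsilon+o(1)}=o(1/L)$. Therefore
$$\limsup\frac{\rho_{\rm cvx}(N)}{\sqrt{t^*/L}}\le2\sqrt{1+\epsilon}.$$
Letting $\epsilon\to0$ proves the assertion.

### Part (c)

For monotone problems, use the same $\tau$ and $s$ as in part (b), with $\epsilon=1/8$. Both have order $\log L$.

For convex problems, Proposition 1 gives the lower bound. Theorem 3(b) with $t=2d+6$ and $s=\lceil\sqrt{Lt}\,\rceil$ gives the upper bound $O(L^{-1/2})$. ∎
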